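# The transformed linear model for dependently censored data is identifiable with unspecified margins and an unspecified Archimedean copula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu and Zhang (2024) study identifiability under dependent censoring when one unknown transformation makes both the survival time and the censoring time linear in the covariates. They require the copula and both error distributions to be parametric. We show that all three can be left unspecified if the survival copula is Archimedean. Under lower-tail conditions, one binary covariate with unequal effects on the two times identifies the generator, both margins, the transformation and the coefficients, up to location and scale. If the two effects have opposite signs, we also require that two observable survival curves are nowhere tangent. No continuous covariate or exclusion restriction is needed. For effects of the same sign, a second theorem identifies Gaussian and Gumbel copulas with unspecified margins. For Archimedean families, we also construct root-$n$ consistent, asymptotically normal estimators of the association parameter and the latent survival curves.

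## 1. Introduction

A patient who leaves a study because of deteriorating health is censored at a time $C$ that carries information about the survival time $T$. Since only the earlier time is seen, the dependence between them cannot be recovered without restrictions (Tsiatis, 1975). A known copula is enough (Zheng and Klein, 1995; Rivest and Wells, 2001), but it is rarely available.

One way to learn the dependence is to specify the margins. Czado and Van Keilegom (2023) take them to be parametric. Deresa and Van Keilegom (2021) allow a common unknown transformation with bivariate normal errors. Yu and Zhang (2024, Theorem 2.1) replace normality by a parametric copula and parametric error margins. Wang et al. (2015) and Lo and Wilke (2022) combine a parametric Archimedean family with proportional covariate effects.

A second way uses continuous covariates, and then the error law can be arbitrary (Heckman and Honoré, 1989; Abbring and van den Berg, 2003; Lee, 2006; Lee and Lewbel, 2013). With discrete covariates, that generality leads to bounds (Honoré and Lleras-Muney, 2006). A third way uses exclusion restrictions (Hiabu et al., 2025; Akhmedov, 2026). The closest result to ours is that of Tedesco (2026, Theorem 2). He identifies an unspecified Archimedean generator and both margins from a binary covariate, provided that it has no effect on $T$.

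None of these results covers a two-arm trial with unspecified margins in which the treatment affects both times. We treat this case within the transformation model of Yu and Zhang. The key observation is that the quantile–quantile maps between the arms, one for $T$ and one for $C$, are translations on a common time scale, so they commute. Commutation is a classical condition in the theory of simultaneous Abel equations (Zdun, 1989). We show that it fails when the margins are reconstructed with a wrong copula.

There are three contributions. First, we identify an unspecified Archimedean generator together with unspecified margins, without an exclusion restriction. Second, we remove the parametric margins for non-Archimedean families, including the Gaussian and Gumbel copulas used by Yu and Zhang. Third, we turn commutation into an estimator that needs neither smoothing nor an estimate of the transformation.

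Section 2 gives the model and the identifiability results. Sections 3 and 4 present the estimator and its asymptotic properties, and Section 5 concludes. The theorems are proved in the appendices.

## 2. Model specification

### 2.1. Linear transformation model

The times take values in $\mathbb R$, so the time origin is $-\infty$. For covariate vectors $X$ and $W$, which may coincide, let
$$
H(T)=X^\top\beta+\varepsilon_T,\qquad H(C)=W^\top\eta+\varepsilon_C, \tag{2.1}
$$
$$
P(\varepsilon_T\le u,\varepsilon_C\le v)=\mathcal C(F_T(u),F_C(v)). \tag{2.2}
$$
The functions $H$, $F_T$ and $F_C$ are unspecified. We write $\mathcal C_1,\mathcal C_2$ for the partial derivatives of the copula and $c$ for its density. The indices $i,j$ range over $\{T,C\}$.

Let $\mathcal G$ be the class of continuously differentiable functions $\varphi$ on $(0,1]$ such that $\varphi(1)=0$, $\varphi'(1)=-1$, $\varphi(0+)=\infty$, and $\varphi''$ is continuous and positive on $(0,1)$. The model *has generator* $\varphi\in\mathcal G$ if
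$$
P(\varepsilon_T>u,\varepsilon_C>v)=\varphi^{-1}\{\varphi(1-F_T(u))+\varphi(1-F_C(v))\}. \tag{2.3}
$$
This class contains the Frank copulas, the survival Clayton copulas with nonnegative parameter, and every shared frailty model with finite mean.

### 2.2. Distribution of the observation

With $A$ an administrative censoring time, we observe $Z=\min(T,C,A)$, $\Delta=I(Z=T)$, $\xi=I(Z=C)$ and the covariates. Every model considered is required to satisfy the following assumptions.

- **(A1)** $(\varepsilon_T,\varepsilon_C)$ is independent of $(X,W)$, and $A$ is independent of $(T,C)$ given $(X,W)$.
- **(A2)** For a given $\tau\in(-\infty,\infty]$, $P(A>t\mid X,W)>0$ almost surely for every $t<\tau$.
- **(A3)** $\operatorname{var}(X)$ and $\operatorname{var}(W)$ have full rank.
- **(A4)** $H$ is an increasing homeomorphism of $\mathbb R$. Each $F_j$ has a positive continuous density $f_j$. The copula is twice continuously differentiable on $(0,1)^2$, with $c>0$.
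- **(A5)** For every $z\in\mathbb R$, both $\mathcal C_1$ and $\mathcal C_2$, evaluated at $(F_T(u),F_C(u+z))$, tend to $0$ as $u\to-\infty$.

Assumption (A5) corresponds to the lower-tail half of (A8) in Yu and Zhang. By monotonicity it holds uniformly for bounded $z$. It is automatic under (2.3), and also when $c$ is bounded near the origin.

Fix a covariate value. Let $U$ and $V$ be the conditional distribution functions of $T$ and $C$, and define the conditional probabilities
$$
P_T(t)=P(T\le t,T<C),\quad P_C(t)=P(C\le t,C<T),\quad Q=1-P_T-P_C .
$$
Then
$$
dP_T=\{1-\mathcal C_1(U,V)\}\,dU,\qquad dP_C=\{1-\mathcal C_2(U,V)\}\,dV. \tag{2.4}
$$
Under (2.3), this becomes the identity of Rivest and Wells (2001),
$$
d\varphi(1-U)=-\varphi'(Q)\,dP_T,\qquad d\varphi(1-V)=-\varphi'(Q)\,dP_C. \tag{2.5}
$$

Two models are *equivalent* if they give the same law of the observations. We call one the true model and mark the other, the competitor, with tildes. By (A1) and (A2), equivalent models have the same cause-specific hazards on $(-\infty,\tau)$, and hence the same $P_T,P_C,Q$ there. By continuity in the covariates, this holds at every point of their support.

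The remaining assumptions concern only the true model.

- **(A6)** The functions $h_j=f_j/F_j$ are bounded away from zero on $(-\infty,0]$. For all $i,j$ and $z_0>0$, the ratio $h_i(u+z)/h_j(u)$ is bounded over $u\le0$, $|z|\le z_0$.
- **(A7)** Each $f_j$ is continuously differentiable, and $f_j'(u)/f_j(u)=\alpha_j+O(|u|^{-2-\nu})$ as $u\to-\infty$, for some unknown $\alpha_j,\nu>0$.
- **(A8)** The support contains points $(x_0,w_0)$ and $(x_1,w_1)$ for which $b_T=(x_1-x_0)^\top\beta$ and $b_C=(w_1-w_0)^\top\eta$ are different.

We call these points groups $k=0,1$, and write $P_{jk}$ and $Q_k$ for their observable functions.

- **(A9)** (i) $\liminf_{t\to-\infty}|Q_1(t)-Q_0(t)|/\{1-Q_0(t)\}>0$. (ii) If $Q_0(t)=Q_1(t)$ at some $t<\tau$, then $(dQ_1/dQ_0)(t)\ne1$.

Assumption (A7) implies (A6). It holds with $\alpha_j=1$ for the densities $f_\lambda(u)=e^u(1+\lambda e^u)^{-1-1/\lambda}$ used by Yu and Zhang. Assumption (A6) also admits normal margins.

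Assumption (A9) says that the observable curves $Q_0$ and $Q_1$ are not tangent, either at the origin or where they meet. Under (A7) it holds automatically when $b_Tb_C>0$.

### 2.3. Identifiability

For non-Archimedean copulas we need an ordering at the origin. A sequence $(u_n,v_n)\to(0,0)$ is *admissible* for $\mathcal C$ if $\log u_n/\log v_n$ stays bounded away from $0$ and $\infty$, and $\mathcal C_1(u_n,v_n)+\mathcal C_2(u_n,v_n)\to0$. Write $\mathcal C\prec\tilde{\mathcal C}$ if
$$
\liminf_n\ \tilde c(\tilde u_n,\tilde v_n)/c(u_n,v_n)>1
$$
whenever $(u_n,v_n)$ is admissible for $\mathcal C$, $(\tilde u_n,\tilde v_n)$ is admissible for $\tilde{\mathcal C}$, $\tilde u_n/u_n\to1$ and $\tilde v_n/v_n\to1$.

**Proposition 2.1.** *In each of the Frank, Plackett, Joe, survival Clayton, Gaussian and Gumbel families, $r<\tilde r$ implies $\mathcal C_r\prec\mathcal C_{\tilde r}$.*

*Proof.* In the first four families, the density at the origin tends to $r/(1-e^{-r})$, $r$, $r$ and $1+r$, respectively. Each limit is positive and strictly increasing in $r$.

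For the Gaussian family, put $x=\Phi^{-1}(u)$ and $y=\Phi^{-1}(v)$. Along the sequences, $|x|\asymp|y|$, and both $\tilde x-x$ and $\tilde y-y$ are $o(1/|x|)$. Since $\log c_r$ is quadratic in $(x,y)$, we get $c_r(\tilde u,\tilde v)/c_r(u,v)\to1$. Moreover,
$$
\partial_\theta\log c_\theta(\tilde u,\tilde v)=\frac{(\tilde x-\theta\tilde y)(\tilde y-\theta\tilde x)}{(1-\theta^2)^2}+\frac{\theta}{1-\theta^2}.
$$
Admissibility for $\mathcal C_{\tilde r}$ means that both factors in the numerator tend to $-\infty$ at $\theta=\tilde r$. They are smaller still for $\theta<\tilde r$. Integrating over $[r,\tilde r]$ shows that the density ratio tends to infinity.

For the Gumbel family, put $x=-\log u$, $y=-\log v$ and $m_r=(x^r+y^r)^{1/r}$. Then
$$
c_r=e^{x+y-m_r}(xy/m_r^2)^{r-1}\{1+(r-1)/m_r\}.
$$
Since $x\asymp y$, the log density ratio is $m_r-m_{\tilde r}+O(1)$, which tends to infinity. ∎

Define $\tau_*$ by $H(\tau_*)=H(\tau)-\min(|b_T|,|b_C|)$ if $b_Tb_C>0$, and let $\tau_*=\tau$ otherwise. Put $q_*=\min_kQ_k(\tau_*)$. When $\tau=\infty$, this means $\tau_*=\infty$ and $q_*=0$.

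**Theorem 2.1 (Unspecified generator).** *Consider two equivalent models with generators $\varphi,\tilde\varphi\in\mathcal G$. Let the true model satisfy (A7), (A8) and $\varphi''(q)=O\{(1-q)^{\nu'-1}\}$ as $q\uparrow1$, for some $\nu'>0$. If $b_Tb_C<0$, assume also (A9). Then*
$$
\tilde\varphi=\varphi\quad\text{on }(q_*,1].
$$
*In particular, the copulas are equal if $\tau=\infty$, or if both generators are real analytic on $(0,1)$.*

Generators of frailty models are analytic, and the condition on $\varphi''$ holds if the frailty has a moment of order greater than one. Among frailty models, the frailty law is therefore identified up to scale from any length of follow-up. The boundary case $b_Tb_C=0$ is an exclusion restriction and is due to Tedesco (2026).

**Theorem 2.2 (General copulas).** *Consider two equivalent models, the true one satisfying (A6) and (A8).*

*(i) If $b_Tb_C\ge0$, then neither $\mathcal C\prec\tilde{\mathcal C}$ nor $\tilde{\mathcal C}\prec\mathcal C$. Hence $r$ is identified in every family of Proposition 2.1.*

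*(ii) Suppose that (A7) and (A9)(i) hold, whatever the signs of $b_T$ and $b_C$. If $c$ and $\tilde c$ have finite limits at $(0,0)$, these limits are equal.*

The other components of the model follow once the copula is known.

**Theorem 2.3 (Remaining components).** *Consider two equivalent models, the true one satisfying (A6) and (A8). Then $(\tilde\beta,\tilde\eta)=a(\beta,\eta)$ for some $a>0$.*

*If $\tilde{\mathcal C}=\mathcal C$, the conditional distribution functions of $T$ and of $C$ agree in the two models on $(-\infty,\tau)$, at every support point. In that case $\tilde H-aH$ is constant on $(-\infty,\tau)$ under either of the following conditions:*

*(i) $f_T/F_T$ and $\tilde f_T/\tilde F_T$ have finite positive limits at $-\infty$;*

*(ii) the differences $(x-x')^\top\beta$ and $(w-w')^\top\eta$ between support points generate a dense subgroup of $\mathbb R$.*

For the margins $f_\lambda$, both limits in (i) equal one, and the proof gives $a=1$. With $H(0)=0$ and $\tau>0$, this recovers the conclusion of Yu and Zhang over the follow-up period. Their assumptions (A6), (A9) and (A10) and their upper-tail conditions are not used.

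We do add conditions on the covariate effects. In their simulation design, the binary covariate alone meets them, with $(b_T,b_C)=(0.6,0.4)$. The next result shows that our structural assumptions cannot simply be dropped.

**Proposition 2.2.** *Identification of the copula fails in each of the following cases.*

*(a) The model has a generator, which ranges over $\mathcal G$, and (A8) fails.*

*(b) Assumption (A9) is omitted from Theorem 2.1, for some true models.*

*(c) The competitor may have any Archimedean survival copula, without (A5), for some true models.*

*(d) The covariates are bounded and the copula is unrestricted.*

*Proof.* (a) Here $X^\top\beta-W^\top\eta$ is constant. After this constant is absorbed into an error, the covariates shift both times equally. Let $S$ be the joint survival function of the errors, and take any $\tilde\varphi\in\mathcal G$ that agrees with $\varphi$ near $0$ and near $1$. Define
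$$
\tilde\varphi(1-\tilde F_j(u))=\int_{-\infty}^u(\tilde\varphi'/\varphi')(S(v,v))\,d\varphi(1-F_j(v)).
$$
The integrand is bounded away from $0$ and $\infty$, so the $\tilde F_j$ are proper distributions. Summing over $j$ gives $\tilde S(u,u)=S(u,u)$, and (2.5) then gives equivalence.

(b) Let $X=W\in\{0,1\}$, $H(t)=t$ and $S(u,v)=\exp(-e^u-e^v)$. Choose $\beta\neq\eta$ with $e^{-\beta}+e^{-\eta}=2$. Then $Q_0=Q_1$, and within each group the cause is independent of the time. For any $\tilde\varphi\in\mathcal G$, the same law arises from $\tilde S(u,v)=\tilde\varphi^{-1}(e^u+e^v)$ and $\tilde H=\log\{\tilde\varphi(Q_0)/2\}$, with the same coefficients.

(c) Take the model of (b) with arbitrary $\beta,\eta$, and put $m=(e^{-\beta}+e^{-\eta})/2$. For $\theta>1$, let $\tilde H=H$ and
$$
\tilde S(u,v)=\exp\big[-2\{(e^{\theta u}+e^{\theta v})/2\}^{1/\theta}\big],\quad e^{-\theta\tilde\beta}=e^{-\beta}m^{\theta-1},\quad e^{-\theta\tilde\eta}=e^{-\eta}m^{\theta-1}.
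$$
Both models have cause-specific hazards $e^{t-k\beta}$ and $e^{t-k\eta}$ in group $k$.

(d) Choose a compact rectangle on which $u-v>\sup|x^\top\beta-w^\top\eta|$. Add to the error density a small smooth function supported there, with zero integral in each variable. On this rectangle $C<T$ for all covariate values, so the observations depend on the errors only through $\varepsilon_C$. Their law is unchanged. ∎

## 3. Model estimation

We now take $X=W\in\{0,1\}$ and a family of generators $\{\varphi_r:r\in\Upsilon\}\subset\mathcal G$. The functions $H$, $F_T$ and $F_C$ remain unspecified.

### 3.1. Estimation of the association parameter

For a trial value $r$, define
$$
L^r_{jk}(t)=-\int_{-\infty}^t\varphi_r'(Q_k)\,dP_{jk},\qquad g^r_j=(L^r_{j1})^{-1}\circ L^r_{j0},\qquad \Gamma_r=g^r_T\circ g^r_C-g^r_C\circ g^r_T .
$$
By (2.5), at the true value $r_0$ we have $g_j^{r_0}(t)=H^{-1}\{H(t)+b_j\}$. Hence $\Gamma_{r_0}\equiv0$.

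Let $\hat Q_k$ and $\hat P_{jk}$ be the Kaplan–Meier and Aalen–Johansen estimators in group $k$. Fix a finite $\tau_0<\tau$ and put
$$
\hat L^r_{jk}(t)=-\int_{-\infty}^t\varphi_r'(\hat Q_k(u-))\,d\hat P_{jk}(u),\qquad
\hat g^r_j(t)=\tau_0\wedge\inf\{u:\hat L^r_{j1}(u)\ge\hat L^r_{j0}(t)\}.
$$
Define $\hat\Gamma_r$ from these maps. Let $\|\cdot\|$ be the $L_2$ norm on a compact interval $[t_0,t_1]$. The estimator $\hat r$ is any measurable minimizer of $\|\hat\Gamma_r\|^2$ over $\Upsilon$, up to an error $o_p(n^{-1})$.

### 3.2. Estimation of the survival functions

The latent survival function $S_{jk}$ of time $j$ in group $k$ is estimated by
$$
\hat S_{jk}(t)=\varphi_{\hat r}^{-1}\{\hat L^{\hat r}_{jk}(t)\}.
$$
Lo and Wilke (2022) also choose $r$ by fitting a regression restriction to copula-graphic curves. Their restriction is a parametric or proportional hazards margin, whereas commutation involves no error distribution.

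## 4. Theoretical properties of the estimators

We use the following conditions.

- **(C1)** The $n$ observations are i.i.d., $H$ has a positive continuous derivative, and (A7), (A8) and (A9)(i) hold.
- **(C2)** $\Upsilon$ is a compact interval with $r_0$ in its interior. The map $(r,q)\mapsto\varphi_r'(q)$ is twice continuously differentiable on $\Upsilon\times(0,1]$, and $\chi(r)=\varphi_r''(1)$ has a nonvanishing derivative.
- **(C3)** $t_1<\tau_0$, and for every $r$ the values at $t_1$ of $g_T^r$, $g_C^r$ and their two compositions are defined and less than $\tau_0$.

Condition (C2) holds for the Frank and Clayton generators. Condition (C3) holds for all sufficiently early $t_1$, because $\varphi_r'(q)\to-1$ uniformly in $r$ as $q\uparrow1$. Write $\dot\Gamma=\partial_r\Gamma_r|_{r=r_0}$. Uniqueness of the population minimizer and nonsingularity are conclusions of the next theorem.

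**Theorem 4.1 (Consistency).** *Under (C1)–(C3), there is $\bar t<t_1$ such that the following holds for every $t_0\le\bar t$. We have $\|\dot\Gamma\|>0$ and $\inf_{r\ne r_0}\|\Gamma_r\|/|r-r_0|>0$, and $\hat r-r_0=O_p(n^{-1/2})$.*

**Theorem 4.2 (Asymptotic normality).** *Under (C1)–(C3) and with $t_0\le\bar t$, the process $\sqrt n\,\hat\Gamma_{r_0}$ converges weakly on $[t_0,t_1]$ to a centred Gaussian process $\mathbb W$, and*
$$
\sqrt n(\hat r-r_0)\ \xrightarrow{d}\ -\|\dot\Gamma\|^{-2}\int_{t_0}^{t_1}\dot\Gamma(t)\,\mathbb W(t)\,dt .
$$
*Jointly, the four processes $\sqrt n(\hat S_{jk}-S_{jk})$ converge weakly in $\ell^\infty(-\infty,\tau_0]$ to centred Gaussian processes.*

## 5. Concluding remarks and future research

A transformation shared by the survival and censoring times carries enough information to replace parametric margins and, in the Archimedean class, a parametric copula as well. Two covariate values suffice.

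Several questions remain open. We do not cover Gaussian and Gumbel copulas when every pair satisfying (A8) has effects of opposite signs. The estimation theory concerns a one-parameter generator and the latent survival curves, and gives no rates for $H$, the coefficients or an unspecified generator. The threshold $\bar t$ depends on the true model. The choice of window and the finite-sample behaviour have not been studied.

## Appendix A. Proofs of Theorems 2.1–2.3

We measure time on the scale of the true transformation. Thus $H$ becomes the identity and the competitor's transformation becomes $K=\tilde H\circ H^{-1}$. In both models we absorb the linear predictors of group 0 into the errors. Let $F_{jk}$ and $\tilde F_{jk}$ be the distribution functions of time $j$ in group $k$, so that $F_{jk}(t)=F_j(t-kb_j)$.

After exchanging the groups, or the roles of $T$ and $C$, we may assume
$$
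b_C>0,\qquad d:=b_C-b_T>0 .
$$
Lemma D.1 gives $(\tilde\beta,\tilde\eta)=a(\beta,\eta)$. Dividing the competitor's equations by $a$, we take $a=1$. Define
$$
g_j(t)=K^{-1}\{K(t)+b_j\}=t+b_j+\delta_j(t).
$$
Then $\tilde F_{j1}\circ g_j=\tilde F_{j0}$, the maps $g_T$ and $g_C$ commute, and $\delta_j(t)\to0$ as $t\to-\infty$ by Lemma D.1.

Throughout, four times are linked by
$$
s=g_C(t),\qquad s'=g_T(t)<s,\qquad t'=g_T(s)=g_C(s').
$$
Equating the two expressions for $t'$ gives
$$
\delta_T(s)-\delta_T(t)=\delta_C(s')-\delta_C(t)=:\Xi(s). \tag{A.1}
$$

### A.1. Proof of Theorem 2.1

Put $\rho=\tilde\varphi'/\varphi'$ and $R=\log\rho$. The function $R$ is continuous on $(0,1]$ with $R(1)=0$. We must show that it vanishes on $(q_*,1]$.

Let $L_j=\varphi(1-F_j)$, $L_{jk}=\varphi(1-F_{jk})$, $\tilde L_{jk}=\tilde\varphi(1-\tilde F_{jk})$ and $\ell_j=\log L_j'$. The derivative
$$
\ell_j'=f_j'/f_j-f_j\,\varphi''(1-F_j)/\varphi'(1-F_j)
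$$
is continuous, and its last term is $O(e^{\nu'\alpha_ju})$ at $-\infty$. Hence, as $u\to-\infty$,
$$
\ell_j'(u)=\alpha_j+O(|u|^{-2-\nu}),\qquad L_j'(u)\sim\alpha_jL_j(u)\sim\text{const}\cdot e^{\alpha_ju}. \tag{A.2}
$$

**(Step 1) Identities.** By (2.5), $d\tilde L_{jk}=\rho(Q_k)\,dL_{jk}$ on $(-\infty,\tau)$. So $\tilde L_{jk}$ has a positive continuous derivative there, and $g_j$ is continuously differentiable wherever $u<\tau$ and $g_j(u)<\tau$. At such $u$, the relation $\tilde L_{j1}(g_j(u))=\tilde L_{j0}(u)$ and its derivative give
$$
L_j(u+\delta_j(u))-L_j(u)=\int_{-\infty}^{u}\{\rho(Q_0)-1\}\,dL_{j0}-\int_{-\infty}^{g_j(u)}\{\rho(Q_1)-1\}\,dL_{j1}, \tag{A.3}
$$
$$
\log g_j'(u)=R(Q_0(u))-R(Q_1(g_j(u)))-E_j(u), \tag{A.4}
$$
where $E_j(u)=\ell_j(u+\delta_j(u))-\ell_j(u)$.

Suppose that $t,s,s',t'<\tau$. Differentiating the commutation relation gives $g_T'(s)g_C'(t)=g_C'(s')g_T'(t)$. When (A.4) is substituted, the terms $R(Q_0(t))$ and $R(Q_1(t'))$ cancel. With $D=R\circ Q_0-R\circ Q_1$, what remains is
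$$
D(s)-D(s')=E_T(s)-E_T(t)-E_C(s')+E_C(t). \tag{A.5}
$$

Let $\tilde S$ be the joint survival function of the competitor's errors. At times below $\tau$,
$$
Q_1(g_T(u))=\tilde S(K(u),K(u)-d)>Q_0(u)>\tilde S(K(u)+d,K(u))=Q_1(g_C(u)).
$$
Write $\underline Q=\min(Q_0,Q_1)$. These inequalities and $s'<s$ show that
$$
Q_0(t),\ Q_1(s'),\ Q_0(s'),\ Q_1(t')\ >\ \underline Q(s). \tag{A.6}
$$
Therefore (A.3), applied to $\delta_T(s)$, $\delta_T(t)$, $\delta_C(s')$ and $\delta_C(t)$, involves $\rho$ only on $[\underline Q(s),1]$.

Finally, define
$$
\bar R=R\circ\underline Q,\qquad N(s)=\sup_{u\le s}|\bar R(u)|,\qquad \sigma=\underline Q^{-1}\circ\max(Q_0,Q_1).
$$
The function $N$ is continuous and nondecreasing, with $N(-\infty)=0$. Also $\sigma(s)\le s$, and
$$
|D(s)|=|\bar R(s)-\bar R(\sigma(s))|. \tag{A.7}
$$

**(Step 2) The case $b_T=0$.** Here $g_T$ is the identity, so (A.4) gives $D=0$ on $(-\infty,\tau)$. Since $Q_1>Q_0$, the iterates $\sigma^m(s)$ tend to $-\infty$. By (A.7), $\bar R(s)=\lim_m\bar R(\sigma^m(s))=0$. This iteration is the argument of Tedesco (2026), and the role of $\varphi'(1)\ne0$ goes back to the finite-mean condition of Elbers and Ridder (1982).

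From now on $b_T\ne0$. Then (A9) holds, by assumption if $b_T<0$ and automatically if $b_T>0$.

**(Step 3) $R$ vanishes near 1.** Let $s\to-\infty$. The four times stay within a bounded distance of each other, and $|\rho-1|\le2N(s)$ on $[\underline Q(s),1]$. By (A.2) and (A.3), each of the four values of $\delta_j$ in (A.1) is $O(N(s))$. Thus $E_j=\alpha_j\delta_j+O(|s|^{-2-\nu}N(s))$ at these points, and (A.1) and (A.5) give
$$
D(s)-D(s')=(\alpha_T-\alpha_C)\,\Xi(s)+O(|s|^{-2-\nu}N(s)). \tag{A.8}
$$

The first term vanishes if $\alpha_T=\alpha_C$. Suppose instead that $\alpha_j<\alpha_i$. Let $u$ be either of the two times at which $\delta_j$ appears in (A.1), and let $Y$ be the left side of (A.3). Put $\Psi(y)=\tilde\varphi(\varphi^{-1}(y))-y$, so that $\Psi'=\rho\circ\varphi^{-1}-1$. Since $dL_{jk}=d\varphi(Q_k)-dL_{ik}$, equation (A.3) reads
$$
Y=\Psi\{\varphi(Q_0(u))\}-\Psi\{\varphi(Q_1(g_j(u)))\}+O(N(s)e^{\alpha_is}).
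$$
The two arguments of $\Psi$ differ by at most $|Y|+O(e^{\alpha_is})$, and $|\Psi'|\le2N(s)$ between them. Hence
$$
|Y|\le2N(s)|Y|+O(N(s)e^{\alpha_is}).
$$
It follows that $\delta_j(u)=O(N(s)e^{(\alpha_i-\alpha_j)s})$, and the same bound holds for $\Xi(s)$.

In all cases, then, the right side of (A.8) is $O(|s|^{-2-\nu}N(s))$. For early $s$ we have $s'\le s-d/2$. Summing along the iterates of $s\mapsto s'$, and using $D(-\infty)=0$ and the monotonicity of $N$, gives
$$
D(s)=O(|s|^{-1-\nu}N(s)).
$$

Let $\alpha=\min_j\alpha_j$. By (A.2), $1-Q_k(s)\sim a_ke^{\alpha s}$ with $a_k>0$, and $a_0\ne a_1$ by (A9)(i). So $s-\sigma(s)$ has a positive limit. Summing (A.7) along the iterates of $\sigma$ gives $\bar R(s)=O(|s|^{-\nu}N(s))$. Taking suprema yields $N(s)=O(|s|^{-\nu})N(s)$. Hence $N(s)=0$ for all sufficiently early $s$.

**(Step 4) Continuation.** Let $s_0=\sup\{s:N(s)=0\}$, and suppose that $s_0<\tau_*=\tau-\max(b_T,0)$.

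We have $s_0+b_T<\tau$ and $Q_1(s_0+b_T)>Q_0(s_0)\ge\underline Q(s_0)$. Therefore $\tilde L_{T1}(s_0+b_T)=L_T(s_0)=\tilde L_{T0}(s_0)$, that is, $g_T(s_0)=s_0+b_T$. Also $t<s$ and $s'<s$. So all four times are below $\tau$ when $s$ is close to $s_0$.

Take $s$ slightly larger than $s_0$. By continuity, $s'<s_0$ and the four quantities in (A.6) exceed $\underline Q(s_0)$. Consequently $D(s')=0$, and (A.3) gives $\delta_T(t)=\delta_C(s')=0$. For each of $\delta_T(s)$ and $\delta_C(t)$, only an integral over $(s_0,s]$ remains in (A.3). Both are therefore $O\{(s-s_0)N(s)\}$. Since $\ell_j$ is locally Lipschitz, (A.5) and (A.7) give, for a constant $B$,
$$
|\bar R(s)-\bar R(\sigma(s))|\le B(s-s_0)N(s). \tag{A.9}
$$

There is $\theta\in(0,1)$ with $\sigma(s)-s_0\le\theta(s-s_0)$ for such $s$. Indeed, if $Q_0(s_0)\ne Q_1(s_0)$, then $\sigma(s)<s_0$. Otherwise,
$$
\frac{\sigma(s)-s_0}{s-s_0}\to\frac{\min_k|Q_k'(s_0)|}{\max_k|Q_k'(s_0)|},
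$$
which is less than one by (A9)(ii).

Apply (A.9) along the iterates of $\sigma$ as long as they exceed $s_0$. They either converge to $s_0$ or enter $(-\infty,s_0]$, where $\bar R=0$. Taking suprema gives
$$
N(s)\le B(1-\theta)^{-1}(s-s_0)N(s).
$$
So $N$ vanishes slightly beyond $s_0$, a contradiction. Hence $R=0$ on $(q_*,1]$, and $\tilde\varphi=\varphi$ there because both vanish at 1. ∎

### A.2. Proof of Theorem 2.2

**(Step 1) Two identities.** Consider the event $\mathcal S=\{\varepsilon_T-d<\varepsilon_C<\varepsilon_T\}$. It describes the subjects for whom $C<T$ in group 0 but $T<C$ in group 1. With $M_j(t)=P(\mathcal S,\varepsilon_j\le t)$,
$$
M_T(t)=P_{T1}(t+b_T)-P_{T0}(t),\qquad M_C(t)=P_{C0}(t)-P_{C1}(t+b_C).
$$
For the competitor, $\tilde M_j(t)=P(\tilde{\mathcal S},\tilde\varepsilon_j\le K(t))$ satisfies the same identities with $g_j(t)$ in place of $t+b_j$. Thus, for early $t$,
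$$
\begin{aligned}
P_{T1}(g_T(t))-P_{T1}(t+b_T)&=\tilde M_T(t)-M_T(t),\\
P_{C1}(g_C(t))-P_{C1}(t+b_C)&=M_C(t)-\tilde M_C(t).
\end{aligned}\tag{A.10}
$$

In terms of the copula density,
$$
\begin{aligned}
M_T(t)&=\int_{-\infty}^t\int_{F_C(z-d)}^{F_C(z)}c(F_T(z),v)\,dv\,dF_T(z),\\
\tilde M_T(t)&=\int_{-\infty}^t\int_{\tilde F_{C1}(g_T(z))}^{\tilde F_{C0}(z)}\tilde c(\tilde F_{T0}(z),\tilde v)\,d\tilde v\,d\tilde F_{T0}(z).
\end{aligned}
$$
By Lemma D.1, the ratios of corresponding inner endpoints tend to 1 as $z\to-\infty$, and so do $\tilde F_{T0}/F_T$ and $d\tilde F_{T0}/dF_T$. By (A6), $F_C(z-d)/F_C(z)$ stays below a constant less than 1. Hence the increasing affine map $v\mapsto\tilde v$ between the inner intervals has slope tending to 1, and $\tilde v/v\to1$ uniformly.

Integrating the bounds in (A6) gives $\log F_T(z)\asymp\log F_C(z+z')$, uniformly for bounded $z'$. Together with (A5), this shows that along any sequence $z_n\to-\infty$ the arguments of $c$ and $\tilde c$ are admissible for their respective copulas.

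The same comparison applies to $M_C$ and $\tilde M_C$. Their inner intervals are $[F_T(z),F_T(z+d)]$ and $[\tilde F_{T0}(z),\tilde F_{T1}(g_C(z))]$.

**(Step 2) Part (i).** Suppose that $\mathcal C\prec\tilde{\mathcal C}$. By Step 1, the ratio of the matched integrands eventually exceeds a constant greater than 1. So $\tilde M_j(t)>M_j(t)$ for both $j$ and all early $t$. By (A.10), $\delta_T(t)>0>\delta_C(t)$.

If $b_T=0$, this contradicts $g_T(t)=t$. If $b_T>0$, it gives
$$
K(u+b_T)-K(u)<b_T,\qquad K(u+b_C)-K(u)>b_C
$$
for all early $u$. Then, for early $t$,
$$
b_Tb_C>\int_t^{t+b_C}\{K(u+b_T)-K(u)\}\,du=\int_t^{t+b_T}\{K(u+b_C)-K(u)\}\,du>b_Tb_C .
$$
The equality holds because both integrals are the same mixed second difference of a primitive of $K$. This is a contradiction. If $\tilde{\mathcal C}\prec\mathcal C$, all the inequalities reverse and the contradiction is the same.

**(Step 3) Part (ii).** Suppose that $\lambda=\tilde c(0+,0+)-c(0+,0+)\ne0$. With $I_j$ as in Lemma D.2, Step 1 gives $\tilde M_j-M_j\sim\lambda f_jI_j$. By (A5) and (A7), the left sides of (A.10) equal $f_j(t)\delta_j(t)\{1+o(1)\}$. Hence $\delta_T\sim\lambda I_T$ and $\delta_C\sim-\lambda I_C$. Lemma D.2 now contradicts (A.1). ∎

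### A.3. Proof of Theorem 2.3

Proportionality of the coefficients is part of Lemma D.1. For the margins we use the argument of Zheng and Klein (1995), which we repeat because the follow-up may be finite.

Fix a support point and suppose that $\tilde U(z_1)>U(z_1)$ for some $z_1<\tau$. Let $(z_0,z_1]$ be the maximal interval ending at $z_1$ on which $\tilde U>U$. Then $\tilde U(z_0)=U(z_0)$, where $z_0=-\infty$ is allowed.

The two models have the same $Q=1-U-V+\mathcal C(U,V)$, and this expression is strictly decreasing in $U$ and in $V$. So $\tilde V<V$ on $(z_0,z_1]$. It follows that $\tilde V\circ\tilde U^{-1}<V\circ U^{-1}$ on $(U(z_0),U(z_1)]$, and therefore
$$
\int_{U(z_0)}^{\tilde U(z_1)}\{1-\mathcal C_1(u,\tilde V\circ\tilde U^{-1}(u))\}\,du>\int_{U(z_0)}^{U(z_1)}\{1-\mathcal C_1(u,V\circ U^{-1}(u))\}\,du .
$$
By (2.4), both sides equal $P_T(z_1)-P_T(z_0)$, a contradiction. The reverse inequality is excluded in the same way. So $\tilde U=U$, and then $\tilde V=V$, on $(-\infty,\tau)$.

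Equality of the margins gives $K(t+b)=K(t)+b$ for every difference $b$ in condition (ii), whenever $t$ and $t+b$ are below $\tau$. Thus $K(t)-t$ is the restriction to $(-\infty,\tau)$ of a continuous function having all these periods, among them $b_C>0$. Under (ii), it is constant.

Under (i), let $\alpha$ and $\tilde\alpha$ be the two limits after our rescaling. From $F_T=\tilde F_T\circ K$ we get $K(t+z)-K(t)\to\alpha z/\tilde\alpha$ as $t\to-\infty$, for each $z$. The left side is periodic in $t$, so it equals its limit. Hence $K$ is affine, and periodicity forces its slope $\alpha/\tilde\alpha$ to be one. ∎

## Appendix B. Proof of Theorem 4.1

**(Step 1) The population criterion.** Passing to the scale of $H$ preserves the zeros of $\Gamma_r$ and multiplies $\dot\Gamma$ by a positive function. We work on that scale in this step. Exchanging $T$ and $C$ if necessary, we take $d>0$.

Put $\rho_r=\varphi_r'/\varphi_{r_0}'$, $L_j=L_{j0}^{r_0}$ and $\delta^r_j(t)=g_j^r(t)-t-b_j$. Since $\rho_r(1)=1$, we have $\delta_j^r(t)\to0$ as $t\to-\infty$. By the definition of $g_j^r$,
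$$
L^r_{j1}(g^r_j(t))-L^r_{j1}(t+b_j)=\int_{-\infty}^t\{\rho_r(Q_0(u))-\rho_r(Q_1(u+b_j))\}\,dL_j(u). \tag{B.1}
$$
The left side is $f_j(t)\delta^r_j(t)\{1+o(1)\}$. On the right, $L_j'\sim f_j$ and $\rho_r'(1)=-\lambda$, where $\lambda=\chi(r)-\chi(r_0)$. By (2.3) and the mean value theorem,
$$
Q_1(u+b_T)-Q_0(u)\sim F_C(u)-F_C(u-d),\qquad Q_0(u)-Q_1(u+b_C)\sim F_T(u+d)-F_T(u).
$$
For $r\ne r_0$, (C2) gives $\lambda\ne0$, so $\delta_T^r\sim\lambda I_T$ and $\delta_C^r\sim-\lambda I_C$. Lemma D.2 shows that
$$
\Gamma_r(t)=\delta^r_T(g_C^r(t))-\delta_T^r(t)-\delta_C^r(g_T^r(t))+\delta_C^r(t)\neq0
$$
for all sufficiently early $t$.

By the implicit function theorem, $g_j^r(t)$ is continuously differentiable in $(r,t)$. Differentiating (B.1) at $r_0$ gives $L_j'(t)\dot\delta_j(t)$ on the left, and on the right replaces $\rho_r$ by $\dot\rho=\partial_r\rho_r|_{r_0}$. Since $\dot\rho'(1)=-\chi'(r_0)\neq0$, the same expansions hold for $\dot\delta_j$ with $\lambda=\chi'(r_0)$. By Lemma D.2,
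$$
\dot\Gamma(t)=\dot\delta_T(t+b_C)-\dot\delta_T(t)-\dot\delta_C(t+b_T)+\dot\delta_C(t)\ne0
$$
for all sufficiently early $t$.

Choose $t<t_1$ with $\dot\Gamma(t)\ne0$. Then $\Gamma_r(t)\neq0$ in a punctured open neighbourhood of $r_0$. The remaining values $r\ne r_0$ form a compact set. It is covered by finitely many open sets, on each of which $\Gamma_r$ is nonzero at one fixed time below $t_1$. Take $\bar t$ below all these times. For $t_0\le\bar t$, we obtain $\|\dot\Gamma\|>0$ and $\|\Gamma_r\|>0$ for $r\ne r_0$. Continuity and compactness give $\inf_{r\neq r_0}\|\Gamma_r\|/|r-r_0|>0$.

**(Step 2) The empirical criterion.** We return to the original time scale. The probability of being at risk at $\tau_0$ is positive in both groups. Hence $\sqrt n(\hat Q_k-Q_k)$ and $\sqrt n(\hat P_{jk}-P_{jk})$ converge jointly in $\ell^\infty(-\infty,\tau_0]$ to continuous centred Gaussian processes (Andersen et al., 1993, Section IV.4).

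The map $(G_1,G_2)\mapsto\int^{\cdot}G_1\,dG_2$ is Hadamard differentiable when the variation of $G_2$ is uniformly bounded (van der Vaart and Wellner, 1996, Lemma 3.9.17). It follows that $\int^t\{\hat Q_k(\cdot-)-Q_k\}\,d(\hat P_{jk}-P_{jk})=o_p(n^{-1/2})$ uniformly in $t$. By (C2), $\varphi_r'(Q_k)$ and $\varphi_r''(Q_k)$ are bounded and of bounded variation on $(-\infty,\tau_0]$, uniformly in $r$. A Taylor expansion and integration by parts give, uniformly in $(r,t)$,
$$
(\hat L^r_{jk}-L^r_{jk})(t)=-\int_{-\infty}^t\varphi_r''(Q_k)(\hat Q_k-Q_k)\,dP_{jk}-\int_{-\infty}^t\varphi_r'(Q_k)\,d(\hat P_{jk}-P_{jk})+o_p(n^{-1/2}). \tag{B.2}
$$
So $\sqrt n(\hat L^r_{jk}-L^r_{jk})$ has a Gaussian limit that is continuous in $(r,t)$. In particular,
$$
\hat L^r_{jk}(u+z/\sqrt n)=\hat L^r_{jk}(u)+z(L^r_{jk})'(u)/\sqrt n+o_p(n^{-1/2}),
$$
uniformly in $r$, in bounded $z$, and in $u$ in compact subsets of $(-\infty,\tau_0)$.

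On such sets the derivatives $(L^r_{jk})'$ are bounded away from zero, and $\hat L^r_{j1}$ is monotone. Thus, if $\hat u=u+O_p(n^{-1/2})$ uniformly, with $u$ and $g_j^r(u)$ in such a set,
$$
\hat g_j^r(\hat u)-g_j^r(u)=\frac{\hat L^r_{j0}(u)-\hat L^r_{j1}(g_j^r(u))+(L^r_{j0})'(u)(\hat u-u)}{(L^r_{j1})'(g^r_j(u))}+o_p(n^{-1/2})
$$
uniformly. By (C3), we may apply this twice to each composition. It follows that $\mathbb W_n(r,t)=\sqrt n(\hat\Gamma_r-\Gamma_r)(t)$ is asymptotically a bounded linear function of the processes in (B.2). It therefore converges in $\ell^\infty(\Upsilon\times[t_0,t_1])$ to a continuous centred Gaussian process.

Finally, $\|\Gamma_{\hat r}\|\le\|\hat\Gamma_{r_0}\|+O_p(n^{-1/2})=O_p(n^{-1/2})$. Step 1 gives $\hat r-r_0=O_p(n^{-1/2})$. ∎

## Appendix C. Proof of Theorem 4.2

Appendix B gives the convergence of $\sqrt n\,\hat\Gamma_{r_0}=\mathbb W_n(r_0,\cdot)$. It also gives, uniformly for bounded $z$,
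$$
n\|\hat\Gamma_{r_0+z/\sqrt n}\|^2=\|\mathbb W_n(r_0,\cdot)+z\dot\Gamma\|^2+o_p(1).
$$
The quadratic on the right has leading coefficient $\|\dot\Gamma\|^2>0$ and minimizer
$$
z_n=-\|\dot\Gamma\|^{-2}\int_{t_0}^{t_1}\dot\Gamma(t)\,\mathbb W_n(r_0,t)\,dt .
$$
Both $z_n$ and $\sqrt n(\hat r-r_0)$ are $O_p(1)$, and $r_0$ is an interior point. Comparing the criterion at these two values gives $\sqrt n(\hat r-r_0)=z_n+o_p(1)$, which proves the stated limit.

By (B.2), uniformly on $(-\infty,\tau_0]$,
$$
\hat L_{jk}^{\hat r}-L_{jk}^{r_0}=(\hat L_{jk}^{r_0}-L_{jk}^{r_0})+(\hat r-r_0)\,\partial_rL_{jk}^r|_{r_0}+o_p(n^{-1/2}).
$$
After multiplication by $\sqrt n$, the two terms are jointly asymptotically Gaussian. The map $(r,y)\mapsto\varphi_r^{-1}(y)$ is continuously differentiable on $\Upsilon\times[0,\infty)$, so the delta method completes the proof. ∎

## Appendix D. Lemmas

**Lemma D.1.** *Consider two equivalent models, the true one satisfying (A6) and (A8), on the scale where $H$ is the identity. Label any two support points as groups 0 and 1, with effects $b_j$ and $\tilde b_j$ in the two models. Put $g_j(t)=K^{-1}\{K(t)+\tilde b_j\}$ and $\delta_j(t)=g_j(t)-t-b_j$. Then, as $t\to-\infty$:*

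*(a) $d\tilde F_{jk}/dF_{jk}\to1$ and $\tilde F_{jk}/F_{jk}\to1$;*

*(b) $\delta_j(t)\to0$, and $F_i(t+z+\delta_j(t))/F_i(t+z)\to1$ for all $i,j$ and every fixed $z$.*

*Moreover, $(\tilde\beta,\tilde\eta)=a(\beta,\eta)$ for some $a>0$.*

*Proof.* Both models satisfy (2.4) with the same $P_{jk}$. By (A5), the factors in braces tend to 1. This gives (a).

From $\tilde F_{j1}(g_j(t))=\tilde F_{j0}(t)$ and (a), we get $F_j(t+\delta_j(t))/F_j(t)\to1$. Equivalently, $\int_t^{t+\delta_j(t)}h_j\to0$. The lower bound in (A6) gives $\delta_j(t)\to0$. The ratio bound then gives $\int_{t+z}^{t+z+\delta_j(t)}h_i\to0$, which proves (b).

Put $J=K^{-1}$. By (b), $J(u+\tilde b_j)-J(u)\to b_j$ as $u\to-\infty$. If $\tilde b_j=0$, then $b_j=0$. If $\tilde b_j\ne0$, telescoping and the monotonicity of $J$ give $J(u)/u\to b_j/\tilde b_j$. By (A8), some effect $b_j$ is nonzero, so $J(u)/u$ has a finite positive limit $1/a$. This limit does not depend on $j$ or on the pair of support points. Hence $\tilde b_j=ab_j$ for every pair, and (A3) gives the last claim. ∎

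**Lemma D.2.** *Assume (A7), (A9)(i) and $d=b_C-b_T>0$, with $H$ the identity. Define*
$$
I_T(t)=\frac1{f_T(t)}\int_{-\infty}^t\{F_C(u)-F_C(u-d)\}\,dF_T(u),\qquad
I_C(t)=\frac1{f_C(t)}\int_{-\infty}^t\{F_T(u+d)-F_T(u)\}\,dF_C(u).
$$
*Suppose that $e_T\sim\lambda I_T$ and $e_C\sim-\lambda I_C$ at $-\infty$, with $\lambda\ne0$. Let $s=t+b_C+o(1)$ and $s'=t+b_T+o(1)$. Then*
$$
e_T(s)-e_T(t)-e_C(s')+e_C(t)\ne0
$$
*for all sufficiently early $t$.*

*Proof.* By (A7), $f_j(t)\sim\alpha_jF_j(t)\sim\text{const}\cdot e^{\alpha_jt}$. Hence
$$
I_T\sim\frac{1-e^{-\alpha_Cd}}{\alpha_T+\alpha_C}\,F_C,\qquad I_C\sim\frac{e^{\alpha_Td}-1}{\alpha_T+\alpha_C}\,F_T .
$$
The expression in the lemma therefore equals
$$
\frac{\lambda}{\alpha_T+\alpha_C}\sum_j(e^{\alpha_jb_C}-e^{\alpha_jb_T})(1-e^{-\alpha_jb_j})F_j(t)+o\{F_T(t)+F_C(t)\}.
$$
Let $\alpha=\min_j\alpha_j$. A term with $\alpha_j>\alpha$ is negligible, so the first factor in the sum may be replaced by $e^{\alpha b_C}-e^{\alpha b_T}$.

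By (2.4) and (A5), $1-Q_0\sim F_T+F_C$ and
$$
Q_1-Q_0=\sum_j(1-e^{-\alpha_jb_j})F_j+o(F_T+F_C).
$$
The expression is thus
$$
\frac{\lambda(e^{\alpha b_C}-e^{\alpha b_T})}{\alpha_T+\alpha_C}\{Q_1(t)-Q_0(t)\}+o\{1-Q_0(t)\},
$$
which is eventually nonzero by (A9)(i). ∎
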